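\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\val}{val}

\title{Averaging Two Time Series under Time-integrated Optimal Transport: Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-integrated Optimal Transport (TiOT), introduced by Nguyen, Chu and Toh, compares time series through a metric $\cD_p$ that shares the topology of the Wasserstein distance and can be computed by linear programming. In this work, we show that its tractability does not extend to averaging. Given two scalar series $x,y$ on a regular time grid, we seek a series $z$ on the same grid that minimizes $\cD_p(x,z)^p+\cD_p(y,z)^p$. For every fixed $p>1$, the minimum is NP-hard to approximate within any factor below an explicit constant greater than one, which is $53/52$ for $p=2$. For large $p$, the hardness factor is $2^{p-o(p)}$, whereas returning either input achieves $2^{p-1}$. It is also NP-hard to recognize the pairs that have an approximate metric midpoint on the grid. The same results hold when time and feature costs are combined with any fixed positive weights. In contrast, an average of two series with unrestricted time stamps is obtained from a single optimal coupling.
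\end{abstract}

\section{Introduction}
\label{sec: intro}
Optimal Transport (OT) provides a way to interpolate between distributions as well as a distance between them. Moving every unit of mass halfway along an optimal plan produces a midpoint for the Wasserstein distance \cite{McCann}, and Wasserstein barycenters extend this construction to several measures \cite{AC}. Averaging two discrete measures is therefore no harder than comparing them. For the quadratic cost in fixed dimension, even the barycenter of arbitrarily many measures can be computed in polynomial time \cite{AB21}.

For time series, averages serve as cluster centers and class prototypes. Under Dynamic Time Warping (DTW), computing a mean is NP-hard \cite{BFN,BDS}, but the hardness requires many inputs: for any fixed number of series, a mean of unrestricted length can be found in polynomial time \cite{Brill}. The Move-Split-Merge metric admits a similar algorithm \cite{HKS}. OT-based distances regard a series as a point cloud in the value--time plane and combine the two coordinates with a weight \cite{Thorpe,TAOT}. Nguyen, Chu and Toh \cite{TiOT} maximize over this weight and obtain the Time-integrated Optimal Transport (TiOT) metric $\cD_p$. They prove that $\cD_p$ inherits completeness, separability and the metrization of weak convergence from the Wasserstein distance, and they compute it by a linear program. We ask whether this list can be extended to efficient averaging of time series.

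\paragraph{Our contributions}
Unless $\mathrm{P}=\mathrm{NP}$, the answer is negative already for two scalar series, if their average must be a series on the same time grid.
\begin{enumerate}[label={-}]
\item For every fixed $p>1$, it is NP-hard to approximate $\min_z\{\cD_p(x,z)^p+\cD_p(y,z)^p\}$ within any factor smaller than
\begin{equation}\label{eq: rho}
\rho_p=\frac{11(p+1)+5\cdot2^p}{12(p+1)+4\cdot2^p}>1
\end{equation}
(Theorem~\ref{thm: apx}). The range of $p$ is sharp, since either input is a minimizer when $p=1$.

\item For every $\eta\in(0,1)$ and every sufficiently large fixed $p$, approximation within $(2-\eta)^p$ is NP-hard (Theorem~\ref{thm: large}). Returning an input achieves $2^{p-1}$, so the base $2$ is optimal.

\item For every fixed $p>1$, it is NP-hard to distinguish pairs that have an almost exact midpoint on the grid from pairs for which every series misses being a midpoint by a constant factor (Theorem~\ref{thm: midpoint}).
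\end{enumerate}
All three results also hold for every fixed weight in $(0,1)$, and after the Z-score normalization used in the experiments of \cite{TiOT}.

The closest earlier lower bounds concern barycenters and three-dimensional assignments. Altschuler and Boix-Adser\`a \cite{AB22} prove that Wasserstein barycenters are hard to compute when the dimension and the number of measures both grow. Borgwardt and Patterson \cite{BP} prove NP-hardness of an exact sparse barycenter problem for three planar measures; see also the geometric assignment problems of Spieksma and Woeginger \cite{SW}. Our bounds need only two planar inputs and exclude a constant relative error. We know of no earlier hardness result for the problem considered here. Two ingredients of the construction have precedents. An alternating cycle serves as a Boolean variable in the classical reduction to three-dimensional matching \cite{GJ}. Chains of mass common to both measures, which make long transport cheap when $p>1$, are used by Andoni, Naor and Neiman \cite{ANN}. The new ingredient is an interaction between distant cycles, which compete for the time slots of the average.

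\paragraph{Structure of the paper}
Section~\ref{sec: mean} formulates the averaging problem and gives elementary bounds. Section~\ref{sec: encoding} encodes a Boolean balancing problem in two time series. Section~\ref{sec: hardness} derives the hardness results, and Section~\ref{sec: conclusions} discusses what remains open. The two main estimates are proved in the appendices.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and call its elements \emph{slots}. The set of permutations of $[n]$ is $\mathfrak S_n$. A series $x\in\mathbb R^n$ is identified with the measure $\frac1n\sum_{t\in[n]}\delta_{(x_t,t)}$. By Birkhoff's theorem, the distances of \cite{TiOT} take the following form for such measures.

\begin{definition}[TiOT]
For $x,y\in\mathbb R^n$, $p\ge1$ and $w\in[0,1]$, let
\[
\cW_{p,w}(x,y)^p=\min_{\sigma\in\mathfrak S_n}\frac1n\sum_{t=1}^n\Big(w|x_t-y_{\sigma(t)}|^p+(1-w)|t-\sigma(t)|^p\Big),
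\]
and let $\cD_p(x,y)=\max_{w\in[0,1]}\cW_{p,w}(x,y)$. For general measures, the minimum is taken over couplings.
\end{definition}

\section{Averaging under Time-integrated Optimal Transport}
\label{sec: mean}
We consider both the mean and the center of two series.

\begin{definition}[mean cost and radius]
For $x,y\in\mathbb R^n$, let
\begin{align*}
\cM_p(x,y)&=\min_{z\in\mathbb R^n}\big\{\cD_p(x,z)^p+\cD_p(y,z)^p\big\},\\
\cR_p(x,y)&=\min_{z\in\mathbb R^n}\max\big\{\cD_p(x,z),\cD_p(y,z)\big\}.
\end{align*}
Replacing $\cD_p$ by $\cW_{p,w}$, with $w\in(0,1)$, defines $\cM_{p,w}$ and $\cR_{p,w}$.
\end{definition}

\begin{remark}
Two comments on this definition will be useful.
\begin{enumerate}[label={-}]
\item The minima exist by continuity and coercivity. Moreover, $\cM_p\le2\cR_p^p$ and $\cM_{p,w}\le2\cR_{p,w}^p$.
\item To approximate $\cM_p$ within a factor $\rho$ means to return a number in $[\cM_p,\rho\cM_p]$. For rational $p$, the cost of a given rational series can be evaluated to any fixed relative accuracy in polynomial time. Our lower bounds then also apply to algorithms that return a series $z$.
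\end{enumerate}
\end{remark}

The next proposition gives the trivial upper bound and shows that averaging is easy in the ambient space of measures. The second assertion follows the construction of geodesics in \cite{PC}.

\begin{proposition}\label{prop: trivial}
For $p\ge1$, we have
\[
2^{1-p}\cD_p(x,y)^p\le\cM_p(x,y)\le\cD_p(x,y)^p.
\]
In particular, $z=x$ is optimal within a factor $2^{p-1}$. If $z$ may be any finitely supported probability measure on $\mathbb R^2$, the lower bound is attained.
\end{proposition}
\begin{proof}
The upper bound is the cost of $z=x$. As a maximum of pseudometrics, $\cD_p$ satisfies the triangle inequality, and $a^p+b^p\ge2^{1-p}(a+b)^p$ gives the lower bound. By the minimax theorem, there is one coupling of $x$ and $y$ whose cost is at most $\cD_p(x,y)^p$ for every $w$. It solves a linear program. Its image under the midpoint map is within $\cD_p(x,y)/2$ of both inputs for every $w$, and hence attains the lower bound.
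\end{proof}

For a fixed weight, the coupling in this proof can be replaced by an optimal permutation. The midpoint then has $n$ equally weighted atoms, and its only defect is that their time stamps need not fill the grid. To describe the cost of repairing this defect, we set, for $\sigma,\tau\in\mathfrak S_n$,
\[
X=\sum_t|x_t-y_{\sigma(t)}|^p,\qquad
T_1=\sum_t|t-\tau(t)|^p,\qquad
T_2=\sum_t|\sigma(t)-\tau(t)|^p.
\]
Here $\sigma$ pairs the samples of $x$ and $y$, and $\tau$ gives each pair a slot of the average.

\begin{lemma}[two permutations]\label{lem: perms}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $z\in\mathbb R^n$ and $w\in[0,1]$, there are $\sigma,\tau$ such that
\[
n\cW_{p,w}(x,z)^p+n\cW_{p,w}(y,z)^p\ge2^{1-p}wX+(1-w)(T_1+T_2).
\]
\item Given $\sigma,\tau$, define $z$ by $z_{\tau(t)}=x_t$. Then, for every $w\in[0,1]$,
\[
n\cW_{p,w}(x,z)^p\le(1-w)T_1,\qquad n\cW_{p,w}(y,z)^p\le wX+(1-w)T_2.
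\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\tau$ be an optimal permutation from $x$ to $z$, and obtain $\sigma$ by composing it with an optimal permutation from $z$ to $y$. Then use
$|x_t-z_{\tau(t)}|^p+|z_{\tau(t)}-y_{\sigma(t)}|^p\ge2^{1-p}|x_t-y_{\sigma(t)}|^p$.
For (ii), match slot $\tau(t)$ of $z$ to slot $t$ of $x$ and to slot $\sigma(t)$ of $y$.
\end{proof}

\section{Encoding a balancing problem in two time series}
\label{sec: encoding}
In this section, we show that the mean cost can reproduce the optimal value of the following problem to any fixed accuracy.

\begin{definition}[balancing problem]
An instance of arity $k$ has variables $\xi_1,\dots,\xi_V\in\{-1,1\}$ and $m$ constraints. Each constraint is a list of $k$ literals, numbered $0,\dots,k-1$, of the form $\xi_v$ or $-\xi_v$. We assume that every variable occurs, so $V\le km$. The \emph{bias} $b_e(\xi)$ of constraint $e$ is the average of its literals. We set
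\[
\Phi_p(b)=\frac12\int_0^1\big[(1+bs)^p+(1-bs)^p\big]\,ds,\qquad
\val(\xi)=\frac1m\sum_{e=1}^m\Phi_p(b_e(\xi)),
\]
and $\val^*=\min_\xi\val(\xi)$.
\end{definition}

For $p>1$, the function $\Phi_p$ is even and strictly increasing on $[0,1]$, with $\Phi_p(0)=1$ and $\Phi_p(1)=2^p/(p+1)$. It arises from the function
\[
\kappa(d)=|\tfrac12+d|^p+|\tfrac12-d|^p,
\]
which is the time cost of a pair of samples one unit apart whose slot in the average is at distance $d$ from their midpoint. The function $\kappa$ is even and convex, and
\begin{equation}\label{eq: kappa}
\int_0^1\kappa(bs/2)\,ds=2^{1-p}\Phi_p(b).
\end{equation}

The construction rests on one observation. A row of points with spacing $L$, taken alternately from $x$ and $y$, can be paired forwards or backwards, and the two choices give midpoints that are shifted by $L$. We interleave many rows in one time window. If half of them make each choice, the midpoints are evenly spread and fit the grid. If all agree, the midpoints crowd into half of the window and must be moved. This interaction depends only on time. Different variables can therefore occupy disjoint ranges of values, and their gadgets never have to cross.

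\subsection{The construction}
Fix $p>1$, an arity $k$, and an integer $r\ge\max\{p,2/(p-1)\}$. For a large even integer $J$, let
\[
B=\lceil J^{(3p+1)/2}\rceil,\quad L=2k(Bm)^r,\quad H=J^2L,\quad G=L^2,\quad N=2BLm,\quad\Lambda=2^{1-p}NL^p.
\]
Constants in $O(\cdot)$ do not depend on $J$ or on the instance, and $o(\cdot)$ refers to $J\to\infty$, uniformly over instances. We have $J^2\le B\le L$, $2V\le L$, and
\begin{equation}\label{eq: scales}
J^{p+1}=o(B),\qquad B=o(J^{2p}),\qquad NL^p=o(G^p),\qquad m(BLm)^p=o(NL^p).
\end{equation}
We call $(x_t,t)$ a \emph{red} point and $(y_t,t)$ a \emph{blue} point. The \emph{height} of a point is its value.

\paragraph{Windows}
Each constraint $e$ receives a block of consecutive slots. The block consists of a left margin of $JL$ slots, a \emph{window} of $(2B+1)L$ slots starting at a slot $t_e$, and a right margin of $JL$ slots. The $m$ blocks fill $[n_0]$, where $n_0=O(BLm)$.

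For $0\le a<L$, the \emph{row} $(e,a)$ carries literal number $a\bmod k$ of constraint $e$. It consists of the $2B$ slots
\[
t_e+jL+a,\qquad
\begin{cases}
0\le j\le2B-1&\text{if the literal is }\xi_v,\\
1\le j\le2B&\text{if the literal is }-\xi_v.
\end{cases}
\]
Let $S_e$ be the union of the rows of window $e$. Thus $|S_e|=2BL$ and $\sum_e|S_e|=N$.

\paragraph{Strands}
Number the rows of variable $v$ by $i=0,\dots,n_v/2-1$, in order of nondecreasing $e$. Then $\sum_vn_v=2Lm$. Define
\[
h_{1,0}=0,\qquad h_{v,\ell}=h_{v,0}+\ell H\quad(0\le\ell<n_v),\qquad h_{v+1,0}=h_{v,n_v-1}+G.
\]
The interval $[h_{v,0},h_{v,n_v-1}]$ is the \emph{band} of $v$. On row number $i$ of $v$, put
\[
(x_t,y_t)=
\begin{cases}
(h_{v,2i},h_{v,2i+1})&\text{in its first, third, fifth, \dots\ slot},\\
(h_{v,2i+1},h_{v,2i})&\text{in its second, fourth, sixth, \dots\ slot}.
\end{cases}
\]
The $2B$ points of height $h_{v,\ell}$ created in this way form \emph{strand} $\ell$ of $v$. We traverse even strands from left to right and odd strands from right to left. Every strand then starts with a red point, alternates in color, and ends with a blue point.

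\paragraph{Connectors}
For $0\le\ell\le n_v-2$, \emph{connector} $\ell$ of $v$ occupies $J-1$ slots, with values
\[
x_t=y_t=h_{v,\ell}+iJL,\qquad 1\le i\le J-1.
\]
We choose unused slots in the block of strand $\ell$, taking the right margin if $\ell$ is even and the left margin if $\ell$ is odd. Each margin receives at most $L$ connectors, so there is enough room. The strands and connectors of $v$ form its \emph{snake}.

We call strand $\ell\ge1$ \emph{exceptional} if strand $\ell-1$ lies in another block. There are at most $km$ exceptional strands in total. For any other strand $\ell$, connector $\ell-1$ lies in the margin next to its first point and connector $\ell$ lies in the margin next to its last point, whenever these connectors exist.

\paragraph{Return wires}
We close each snake by a wedge to the right of all blocks. For $0\le i\le J(n_v-1)/2$, put
\[
x_t=y_t=
\begin{cases}
h_{v,0}+iJL&\text{at }t=n_0+iJL+2v-1,\\
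h_{v,n_v-1}-iJL&\text{at }t=n_0+iJL+2v.
\end{cases}
\]
These slots are distinct because $2V\le JL$. The lower and upper branches reach the same height at the last value of $i$. Connectors and return wires together occupy $O(JLm)=o(N)$ slots.

\paragraph{Idle slots}
Let $n_1$ be the last slot used so far, and let $n=4(n_1+h_{V,n_V-1}+G)$. In each unused slot $t\in[n]$, put $x_t=y_t=(-1)^tn$. These values are at distance at least $G$ from every band. The resulting series have length $n=O(J^2L^2m)$ and integer entries in $[-n,n]$, and $y$ is a rearrangement of $x$.

\subsection{Analysis of the construction}
An assignment $\xi$ determines a pairing $\sigma_\xi$ of red and blue points, as follows. Idle slots are fixed.
\begin{enumerate}[label={-}]
\item If $\xi_v=1$, each red point on a strand of $v$ is paired with the next point of that strand. The slots of the connectors and of the return wire of $v$ are fixed.
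\item If $\xi_v=-1$, each red point on a strand of $v$, except the first, is paired with the previous point of that strand. From the first point of strand $\ell\ge1$, a chain of pairs descends through connector $\ell-1$ to the last point of strand $\ell-1$. The chain enters each slot at its blue point and leaves from its red point. From the first point of strand $0$, a similar chain runs out along the lower branch of the return wire and back along the upper branch, to the last point of strand $n_v-1$.
\end{enumerate}
On each row, apart from at most its two end slots, $\sigma_\xi$ acts by transpositions of slots at distance $L$. Let $\zeta_{e,a}\in\{-1,1\}$ be the value of the literal carried by row $(e,a)$. On the transposed slots we have
\begin{equation}\label{eq: direction}
\sigma_\xi(t)=t+(-1)^j\zeta_{e,a}L,\qquad t=t_e+jL+a.
\end{equation}

The first lemma bounds the cost of these pairings. The second shows that no other pairing does substantially better unless its feature cost is large.

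\begin{lemma}[cost of an assignment]\label{lem: upper}
For every assignment $\xi$, there is $\tau\in\mathfrak S_n$ such that $(\sigma_\xi,\tau)$ satisfies
\[
X=o(\Lambda),\qquad \max\{T_1,T_2\}\le\tfrac12\big(\val(\xi)+o(1)\big)\Lambda.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appen: upper}.
\end{proof}

\begin{lemma}[rigidity]\label{lem: lower}
Fix $K>0$. All $\sigma,\tau\in\mathfrak S_n$ with $X\le KNL^p$ satisfy
\[
T_1+T_2\ge\big(\val^*-o(1)\big)\Lambda,
\]
where the error term depends only on $J,p,k$ and $K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appen: lower}.
\end{proof}

\begin{theorem}[reduction]\label{thm: reduction}
Fix $p>1$, an arity $k$, and $\delta\in(0,1)$. For every sufficiently large fixed even $J$, the construction takes polynomial time and gives
\[
\Big|\frac{n\cM_p(x,y)}{\Lambda}-\val^*\Big|\le\delta,\qquad
\Big|\frac{2n\cR_p(x,y)^p}{\Lambda}-\val^*\Big|\le\delta,\qquad
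\Big|\frac{n\cD_p(x,y)^p}{2^{p-1}\Lambda}-1\Big|\le\delta.
\]
For fixed $w\in(0,1)$, the same holds for $\cM_{p,w}$, $\cR_{p,w}$ and $\cW_{p,w}$, with $(1-w)\Lambda$ in place of $\Lambda$ and with $J$ also depending on $w$.
\end{theorem}
\begin{proof}
For fixed $J$, the length $n$ is polynomial in $m$, and so is the running time.

First, fix $w\in(0,1)$ and $z\in\mathbb R^n$, and take $\sigma,\tau$ from Lemma~\ref{lem: perms}(i). Let $K=2^p/w$. If $X>KNL^p$, then $2^{1-p}wX>2^p\Lambda\ge\val^*\Lambda$. Otherwise, Lemma~\ref{lem: lower} applies. Minimizing over $z$, we obtain
\begin{equation}\label{eq: red1}
n\cM_p(x,y)\ge n\cM_{p,w}(x,y)\ge(1-w)\big(\val^*-o(1)\big)\Lambda.
\end{equation}

Second, apply Lemma~\ref{lem: upper} to an optimal assignment. The series in Lemma~\ref{lem: perms}(ii) does not depend on the weight, so
\begin{equation}\label{eq: red2}
2n\cR_{p,w}(x,y)^p\le\big((1-w)\val^*+o(1)\big)\Lambda,\qquad
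2n\cR_p(x,y)^p\le\big(\val^*+o(1)\big)\Lambda.
\end{equation}

Third, the pairing of the assignment $(1,\dots,1)$ has feature cost zero and time cost $NL^p$. Conversely, each of the $N$ red strand points differs from every blue point by at least $L$ in time or by at least $JL$ in height. Hence $n\cW_{p,w}(x,y)^p\le(1-w)NL^p$ for every $w$, with equality if $wJ^p\ge1$. It follows that
\[
(1-J^{-p})NL^p\le n\cD_p(x,y)^p\le NL^p.
\]
This proves the assertions about the distance, since $NL^p=2^{p-1}\Lambda$.

The remaining assertions for a fixed weight follow from \eqref{eq: red1}, \eqref{eq: red2} and $\cM_{p,w}\le2\cR_{p,w}^p$. For TiOT, use \eqref{eq: red1} with $w=2^{-p-1}\delta$, together with \eqref{eq: red2} and $\cM_p\le2\cR_p^p$.
\end{proof}

\begin{remark}[Z-score normalization]\label{rem: zscore}
The two series have the same mean and standard deviation. At least a quarter of their entries equal $n$, and at least a quarter equal $-n$, so the standard deviation lies in $[n/\sqrt2,n]$. That of the time stamps lies in $[n/4,n/3]$. Up to translations and a common scale, standardizing both coordinates therefore multiplies all values by a number in $[1/4,1/2]$. This changes the coefficient of $X$ in the proof by a factor between $4^{-p}$ and $2^{-p}$, and the conclusion is unchanged up to the common scale. The series used in \eqref{eq: red2} is a rearrangement of $x$, so one may also require the average to be standardized.
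\end{remark}

\section{Hardness of approximation}
\label{sec: hardness}
We use three known results. Constraints may be repeated in all of them. Weighted constraints can be replaced by repetitions, with an arbitrarily small change in the stated fractions.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item Consider systems of equations $\xi_u\xi_v=\pm1$. For every $\eta>0$, it is NP-hard to distinguish systems in which some assignment violates at most a fraction $1/4+\eta$ of the equations from systems in which every assignment violates at least a fraction $5/16-\eta$. This is due to H\aa stad \cite{Hastad}, using a gadget of \cite{TSSW}; see also \cite{HHMOW}.
\item For every integer $Q\ge2$, there is $\beta_Q>0$ such that the following two cases are NP-hard to distinguish for $2Q$-uniform hypergraphs. In the first, some $2$-coloring gives each edge at least $Q-1$ vertices of each color. In the second, every $2$-coloring leaves at least a fraction $\beta_Q$ of the edges monochromatic. This is the two-color case of the main theorem of Guruswami and Lee \cite{GL}, applied to the larger color class.
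\item It is NP-hard to distinguish $2$-colorable $4$-uniform hypergraphs from those in which every $2$-coloring leaves at least a fraction $1/9$ of the edges monochromatic. H\aa stad \cite{Hastad} proves this with any constant below $1/8$.
\end{enumerate}

\begin{theorem}[constant-factor hardness]\label{thm: apx}
Fix $p>1$, and let $\rho_p$ be as in \eqref{eq: rho}. It is NP-hard to approximate $\cM_p(x,y)$ within any constant factor smaller than $\rho_p$, even when $x$ has integer entries in $[-n,n]$ and $y$ is a rearrangement of $x$. For $p=2$, we have $\rho_2=53/52$.
\end{theorem}
\begin{proof}
Replace the equation $\xi_u\xi_v=s$ by the constraint $(\xi_u,-s\xi_v)$. Its bias is zero if the equation holds, and is $\pm1$ otherwise. An assignment that violates a fraction $\beta$ of the equations thus has value $1+\beta(\Phi_p(1)-1)$. By (H1) and Theorem~\ref{thm: reduction}, we obtain an NP-hard gap for $n\cM_p/\Lambda$ whose ratio is arbitrarily close to
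\[
\frac{1+\frac5{16}(\Phi_p(1)-1)}{1+\frac14(\Phi_p(1)-1)}=\frac{11+5\Phi_p(1)}{12+4\Phi_p(1)}=\rho_p.
\]
Finally, $\rho_p>1$ because $2^p>p+1$.
\end{proof}

The next result matches the exponential growth of the factor in Proposition~\ref{prop: trivial}.

\begin{theorem}[large exponents]\label{thm: large}
For every $\eta\in(0,1)$, there is $p_0$ such that, for every fixed $p\ge p_0$, it is NP-hard to approximate $\cM_p(x,y)$ within a factor $(2-\eta)^p$.
\end{theorem}
\begin{proof}
Choose $Q\ge2$ with $2/(1+1/Q)>2-\eta$. Regard each edge in (H2) as a constraint with $2Q$ positive literals. In the first case, some assignment has $|b_e|\le1/Q$ for all $e$, so $\val^*\le(1+1/Q)^p$. In the second case, $\val^*\ge\beta_Q2^p/(p+1)$. The ratio of these bounds is
\[
\frac{\beta_Q}{p+1}\Big(\frac{2}{1+1/Q}\Big)^p,
\]
which exceeds $(2-\eta)^p$ for all large $p$. Theorem~\ref{thm: reduction}, with $\delta$ small enough, completes the proof.
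\end{proof}

The triangle inequality gives $\cR_p\ge\cD_p/2$, with equality exactly when a midpoint exists on the grid. We show that approximate equality is hard to recognize.

\begin{theorem}[approximate midpoints]\label{thm: midpoint}
For every $p>1$, there is $\gamma_p>0$ such that, for every fixed $\eta\in(0,\gamma_p)$, it is NP-hard to distinguish the following cases for distinct series $x,y$:
\[
\cR_p(x,y)\le(\tfrac12+\eta)\cD_p(x,y)
\qquad\text{and}\qquad
\cR_p(x,y)\ge(\tfrac12+\gamma_p)\cD_p(x,y).
\]
\end{theorem}
\begin{proof}
Add two new variables to each edge in (H3), obtaining a constraint of arity six. If the edge is not monochromatic, its four variables sum to $0$ or $\pm2$, and the new variables can make the bias zero. If it is monochromatic, the bias has absolute value at least $1/3$. Hence $\val^*=1$ in the first case of (H3), and $\val^*\ge1+(\Phi_p(1/3)-1)/9$ in the second. Choose $\gamma_p>0$ such that
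\[
(1+2\gamma_p)^p<1+(\Phi_p(1/3)-1)/9.
\]
By Theorem~\ref{thm: reduction}, the quantity $(2\cR_p/\cD_p)^p$ can be made arbitrarily close to $\val^*$, which gives the claim.
\end{proof}

These proofs use the construction only through Theorem~\ref{thm: reduction}. All three theorems therefore hold for $\cW_{p,w}$ with any fixed $w\in(0,1)$ and, by Remark~\ref{rem: zscore}, for standardized data.

\section{Conclusions}
\label{sec: conclusions}
We have shown that the similarity between TiOT and the Wasserstein distance does not yield efficient averaging within the class of series on a given grid. Unless $\mathrm{P}=\mathrm{NP}$, the mean cost of two scalar series has no polynomial-time approximation scheme for any fixed $p>1$, and its best polynomial-time approximation factor is $2^{p-o(p)}$ as $p\to\infty$.

For $p=2$, we have not determined the best factor, which lies between $53/52$ and $2$. Our bounds concern relative error, and the hard series oscillate rapidly. They leave open the complexity of averaging slowly varying series, and of averages on a finer grid than that of the inputs.

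\appendix

\section{Proof of lemma \ref{lem: upper}}
\label{appen: upper}
Write $\sigma=\sigma_\xi$. Outside the windows, put $\tau(t)=t$. Inside a window, let $\mu(t)=(t+\sigma(t))/2$ if $t$ is one of the transposed slots in \eqref{eq: direction}, and let $\mu(t)=t$ otherwise. Sort the slots of the window by $\mu$, breaking ties arbitrarily, and let $\tau$ send the $i$-th slot in this order to the $i$-th slot of the window. Since $|\mu(t)-t|\le L/2$, the $i$-th smallest value of $\mu$ is within $L/2$ of the $i$-th slot. Hence $|\tau(t)-t|\le L$.

First, consider the pairs in the chains through connectors and return wires. There are $O(JLm)$ of them, and their height differences are at most $JL$. All other pairs have height difference zero. The time differences in the chains are $O(JL)$, except at exceptional strands and at the ends of return wires. Those $O(m)$ pairs have time differences $O(BLm)$. By \eqref{eq: scales}, the chains contribute
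\[
O\big(JLm(JL)^p+m(BLm)^p\big)=o(\Lambda)
\]
to each of $X,T_1,T_2$. The other slots within $4L$ of an end of their window contribute $O(mL^{p+1})=o(\Lambda)$ to $T_1$ and $T_2$. Fixed slots outside the windows contribute nothing.

It remains to consider a transposition $(t,t+L)$ at distance at least $3L$ from the ends of window $e$. Measure time from $t_e$, write $t=jL+a$ with $0\le a<L$, and let $c=t+L/2$. All slots in $[t,t+L]$ are transposed. For such a slot $t'$, put $\chi(t')=(\sigma(t')-t')/L\in\{-1,1\}$.

Every slot before $t$ has $\mu<c$, and no slot from $t+L$ on does. A slot $t'\in[t,t+L)$ has $\mu(t')<c$ exactly when $\chi(t')=-1$. The number of slots of the window with $\mu<c$ is therefore $c+d$, where
\[
d=-\frac12\sum_{t'=t}^{t+L-1}\chi(t')=-\frac{(-1)^j}{2}\,b_e(\xi)(L-2a)+O(1).
\]
The second equality follows from \eqref{eq: direction}, since the literals repeat with period $k$. Only $t$ and $t+L$ have $\mu=c$, so $\tau$ sends them to $c+d$ and $c+d+1$ in some order. Thus the transposition contributes
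\[
L^p\kappa\big(b_e(\xi)(a/L-\tfrac12)\big)+O(L^{p-1})
\]
to each of $T_1$ and $T_2$.

Every row contains at most $B$ transpositions. We sum over $a$, compare the Riemann sum with its integral, and use \eqref{eq: kappa} and the evenness of $\kappa$. The transpositions considered in window $e$ then contribute at most
\[
2^{1-p}BL^{p+1}\big(\Phi_p(b_e(\xi))+o(1)\big)
\]
to each of $T_1$ and $T_2$. Summing over $e$ proves the lemma. \qed

\section{Proof of lemma \ref{lem: lower}}
\label{appen: lower}
There are four steps. \textbf{Step 1} shows that almost all strand points are paired within their strand. \textbf{Step 2} extracts an assignment from the integer flux along each snake. \textbf{Step 3} shows that deviations from this assignment bring no significant gain. \textbf{Step 4} evaluates the remaining one-dimensional transport problem.

Since $\val^*\Lambda\le NL^p$, we may assume that $T_1+T_2\le NL^p$. Then
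\begin{equation}\label{eq: budget}
\sum_t|x_t-y_{\sigma(t)}|^p\le KNL^p,\qquad
\sum_t|t-\sigma(t)|^p\le2^{p-1}NL^p.
\end{equation}
We refer to the red point in slot $t$ and the blue point in slot $\sigma(t)$ as \emph{pair} $t$. By \eqref{eq: scales}, for large $J$ the points of every pair differ by less than $G$ in both time and height.

\medskip
\textbf{Step 1:} Call a strand \emph{protected} if its height is at distance at least $2G$ from both ends of its band. A point is protected if it lies on such a strand or on a connector between two such strands.

The partner of a protected point belongs to the same snake. Indeed, idle points and other bands are too far away in height. A point of the return wire at time distance less than $G$ from $[n_0]$ has $iJL<G$, so its height is within $G$ of an end of the band. It is therefore also too far away in height.

Each variable has $O(G/H+1)=O(L/J^2)$ unprotected strands. Altogether these contain $O(mBL/J^2)=o(N)$ red points. Call a pair \emph{long} if its height difference is at least $H$. By \eqref{eq: budget} and \eqref{eq: scales},
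\begin{equation}\label{eq: long}
\sum_{t\text{ long}}\frac{|x_t-y_{\sigma(t)}|}{H}
\le\sum_t\frac{|x_t-y_{\sigma(t)}|^p}{H^p}
\le\frac{KN}{J^{2p}}=o(N/B).
\end{equation}
Call a pair \emph{regular} if both its points lie on the same protected strand. If the red point of a pair lies on a protected strand and the pair is neither regular nor long, then its blue point lies on a connector. There are $o(N)$ such points. Hence all but $o(N)$ of the $N$ slots in $\bigcup_eS_e$ give regular pairs.

\medskip
\textbf{Step 2:} We introduce a position along each snake. The points of strand $\ell$, in order of traversal, receive the positions
\[
2B\ell,\ 2B\ell+1,\ \dots,\ 2B\ell+2B-1.
\]
Red strand points thus have even positions, and blue strand points have odd positions. All points of connector $\ell$ receive the position $2B(\ell+1)-\frac12$.

If $v$ has no protected strand, set $\xi_v=1$. Otherwise, let $\ell_0,\dots,\ell_1$ be its protected strands, and let
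\[
I_v=\big(2B\ell_0-\tfrac12,\ 2B(\ell_1+1)-\tfrac12\big).
\]
For a pair $t$ with both points on the snake of $v$, denote the red and blue positions by $q_t$ and $q_t'$. Summing over these pairs, define the flux
\[
F_v(s)=\sum_t\big(\mathbf 1_{\{q_t<s\}}-\mathbf 1_{\{q_t'<s\}}\big).
\]
Every point of the snake with position in $I_v$ is protected, so it occurs in this sum by Step 1. Within $I_v$, the flux therefore increases by one at each even integer and decreases by one at each odd integer. It does not change at a connector, which has equally many points of each color. Consequently, there is an integer $f_v$ such that $F_v=f_v$ on half of $I_v$ and $F_v=f_v+1$ on the other half.

Set $\xi_v=1$ if $f_v\ge0$, and $\xi_v=-1$ otherwise. Then
\begin{equation}\label{eq: flux}
\xi_v\int_{I_v}F_v(s)\,ds=|f_v+\tfrac12|\,|I_v|\ge\tfrac12|I_v|.
\end{equation}
The right-hand side is the number of red points on the protected strands of $v$. A regular pair contributes
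\[
u_t=\xi_v(q_t'-q_t)
\]
to the left-hand side. This number is an odd integer, and $|t-\sigma(t)|=|u_t|L$.

We claim that the absolute contributions of all other pairs, summed over $v$, are $o(N)$. A pair contributes at most $|q_t'-q_t|$ in absolute value, and the following cases are exhaustive.
\begin{enumerate}[label={-}]
\item A pair within one unprotected strand, or within one connector, contributes zero.

\item Consider a long pair. A snake point of height $h$ and position $q$ satisfies
\[
\Big|\frac{q}{2B}-\frac{h-h_{v,0}}{H}\Big|\le1.
\]
Thus $|q_t'-q_t|\le6B|x_t-y_{\sigma(t)}|/H$. By \eqref{eq: long}, the long pairs contribute $o(N)$.

\item Every remaining pair joins a strand to an adjacent connector, or joins the two connectors adjacent to one strand. There are $O(JLm)$ such pairs. If that strand is not exceptional, the placement of its connectors gives $|q_t'-q_t|\le1+|t-\sigma(t)|/L$. By H\"older's inequality and \eqref{eq: budget}, these pairs contribute
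\[
O\big(JLm+(JLm)^{1-1/p}N^{1/p}\big)=o(N).
\]
The exceptional strands account for $O(Jm)$ pairs, each with $|q_t'-q_t|\le2B$. They contribute $O(JBm)=o(N)$.
\end{enumerate}
This proves the claim. There are at most $\sum_v|I_v|/2$ regular pairs, so summing \eqref{eq: flux} over $v$ yields
\begin{equation}\label{eq: drift}
\sum_{t\text{ regular}}(u_t-1)\ge-o(N).
\end{equation}

\medskip
\textbf{Step 3:} For each window, fold the time axis onto $[0,1]$ by the $(1/L)$-Lipschitz map
\[
\phi_e(s)=\operatorname{dist}\big((s-t_e)/L,\ 2\mathbb Z+1\big).
\]
For a slot $t$ of row $(e,a)$, use the assignment of Step 2 to define
\[
\theta_t=
\begin{cases}
|a/L-\frac12|&\text{if }\zeta_{e,a}=1,\\
1-|a/L-\frac12|&\text{if }\zeta_{e,a}=-1.
\end{cases}
\]
Let $\lambda=2^{-p-1}(3^p-1)>0$. We show that every regular pair $t\in S_e$ satisfies
\begin{equation}\label{eq: pointwise}
\frac{|t-\tau(t)|^p+|\sigma(t)-\tau(t)|^p}{L^p}
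\ge\kappa\big(\phi_e(\tau(t))-\theta_t\big)+\lambda(u_t-1).
\end{equation}

Suppose first that $u_t=1$. Then $\sigma(t)=\sigma_\xi(t)$, and \eqref{eq: direction} shows that the midpoint $c=(t+\sigma(t))/2$ satisfies $\phi_e(c)=\theta_t$. The left-hand side of \eqref{eq: pointwise} equals $\kappa((\tau(t)-c)/L)$. The inequality follows from the Lipschitz bound on $\phi_e$, since $\kappa(d)$ is nondecreasing in $|d|$.

Suppose next that $u_t\ne1$. As $u_t$ is odd, it lies outside $(-1,3)$. The convex function $u\mapsto2|u/2|^p$ agrees with the affine function $\kappa(1)+\lambda(u-1)$ at $u=-1$ and at $u=3$, and so dominates it outside $(-1,3)$. The left-hand side of \eqref{eq: pointwise} is therefore at least
\[
2|u_t/2|^p\ge\kappa(1)+\lambda(u_t-1).
\]
This proves \eqref{eq: pointwise}, because $|\phi_e(\tau(t))-\theta_t|\le1$.

Summing \eqref{eq: pointwise} and using \eqref{eq: drift}, we arrive at
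\begin{equation}\label{eq: folded}
\frac{T_1+T_2}{L^p}\ge\sum_{e=1}^m\ \sum_{\substack{t\in S_e\\ t\text{ regular}}}\kappa\big(\phi_e(\tau(t))-\theta_t\big)-o(N).
\end{equation}

\medskip
\textbf{Step 4:} If $t\in S_e$ and $\tau(t)\notin S_e$, then either $t$ is within $(J+1)L$ of an end of its window, or $|t-\tau(t)|\ge JL$. Over all windows, the first case covers $O(JLm)$ slots. The second covers at most $N/J^p$ slots, since $T_1\le NL^p$. By changing $o(N)$ values of $\tau$, we thus obtain a permutation $\tau_e$ of each $S_e$. As $\kappa$ is bounded on $[-1,1]$, Step 1 and \eqref{eq: folded} give
\begin{equation}\label{eq: final}
\frac{T_1+T_2}{L^p}\ge\sum_{e=1}^m\sum_{t\in S_e}\kappa\big(\phi_e(\tau_e(t))-\theta_t\big)-o(N).
\end{equation}

Fix $e$, write $b=b_e(\xi)$, and draw $t$ uniformly from $S_e$. The set $S_e$ meets every residue class modulo $2L$ exactly $B$ times. Hence the law of $\phi_e(\tau_e(t))$ is within $O(1/L)$ of the uniform law on $[0,1]$, in the $1$-Wasserstein distance. The literals repeat with period $k$, and a fraction $(1+b)/2$ of them equal $1$. Hence the law of $\theta_t$ is within $O(1/L)$ of the measure $\nu_b$ with density $1+b$ on $[0,\frac12]$ and $1-b$ on $[\frac12,1]$. Since $\kappa$ is Lipschitz on $[-1,1]$, the average of the terms of window $e$ in \eqref{eq: final} is at least the optimal cost of transporting $\nu_b$ to the uniform law, with cost $\kappa(s'-s)$, minus $O(1/L)$.

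For a convex function of the displacement on the line, monotone transport is optimal \cite[Chapter~2]{Santambrogio}. Here the monotone map is the distribution function of $\nu_b$, namely
\[
s\longmapsto s+b\min\{s,1-s\}.
\]
Under $\nu_b$, the quantity $\min\{s,1-s\}$ is uniform on $[0,\frac12]$. By \eqref{eq: kappa}, the optimal cost is therefore $2^{1-p}\Phi_p(b)$. Substituting into \eqref{eq: final}, we conclude that
\[
T_1+T_2\ge\big(\val(\xi)-o(1)\big)\Lambda\ge\big(\val^*-o(1)\big)\Lambda.
\]
This completes the proof. \qed

\end{document}
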